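\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Harmonic Action Candidates: Minimax Optimal Reinforcement Learning for Discrete and Continuous Action Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Markov decision process (MDP) has too many actions to enumerate, the maximum in the Bellman equation is often taken over action candidates drawn from a proposal distribution.
In this paper, we determine, up to logarithmic factors, how many candidates and how many simulator calls this requires.
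The action space is arbitrary, and no smoothness in the action is assumed.
Our learner draws a sequence of candidates at each state, simulates the $k$-th one a number of times proportional to $1/k$, and backs up the largest lower confidence bound.
With high probability it does not overestimate at any state.
Let the state space be finite, let $H$ be the effective horizon, and normalize returns to $[0,1]$.
Coming within $\eps$ of every policy whose density ratio to the proposal is at most $C$ takes $\widetilde\Theta(CH/\eps)$ candidates and $\widetilde\Theta(CH/\eps^2)$ simulator calls per state.
The second quantity is the cost of a discrete task with $C$ actions.
In contrast, every learner that samples its candidates equally needs $\widetilde\Omega(CH^2/\eps^3)$ calls per state, however their number is tuned.
More generally, we give both complexities for an arbitrary coverage profile of the proposal, and show that one learner attains the optimal number of calls for all profiles at once.
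For arbitrary state spaces, we obtain the same rate for estimating the optimal value function, multiplied by the log-size of a class that contains it.
\end{abstract}

\section{Introduction}
Reinforcement learning seeks a policy with a large discounted return in an unknown environment.
Q-learning \cite{watkins} and its descendants pursue this goal by repeatedly estimating the largest of several expected action values.
The largest noisy estimate is biased upward \cite{thrun}.
Double Q-learning \cite{hasselt} reverses the sign of the bias, and clipped Double Q-learning \cite{fujimoto} lowers the estimate further.
Jiang, Xie and Yang \cite{jiang} restrict the maximization to $K$ action candidates and prove that $K$ moves the bias between these extremes.
For continuous actions, they draw the candidates from a Gaussian centered at an actor and choose $K$ by experiment.
Their analysis concerns a fixed finite set of actions.
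It leaves open how many sampled candidates are needed, and how good the resulting policy can be for a given amount of data.

Sampled candidates also drive amortized Q-learning \cite{amortized}, EMaQ \cite{emaq} and Sampled MuZero \cite{hubert}.
The analyses in \cite{emaq,hubert,dai} describe the effect of $K$ on a backup or improvement operator, with the action values available.
Best-of-$N$ selection under a given imperfect reward model is analyzed in \cite{huang} for a single decision.
These works do not determine the cost of learning the values of the candidates in an MDP.

That cost is well understood when the actions can be enumerated.
With a simulator, $S$ states and $N$ actions, the minimax sample complexity is $\widetilde\Theta(SNH/\eps^2)$ in our normalization \cite{azar,agarwal,li2020}.
Zurek and Chen \cite{zurek} recently settled its logarithmic factor for nonadaptive sampling.
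For continuous actions, finite-sample guarantees such as \cite{antos,haussmann} rely on regularity in the action, and their rates deteriorate with its dimension.
Infinite-armed bandits need no such regularity \cite{carpentier,aziz,zhao}, but have only one state.
We know of no minimax theory for MDPs whose actions are explored through a proposal distribution.

The obvious approach is to draw $K$ candidates per state and run an optimal tabular algorithm that samples them equally.
We show that this loses a polynomial factor, for every $K$.
A learner can fall behind a competing policy in two ways.
It can miss a rare action with a large advantage, which the competitor can afford to wait for over $H$ steps.
It can also misjudge a common action with a tiny advantage, which the competitor collects $H$ times.
The first danger calls for many candidates and the second for many samples per candidate, but neither calls for both.

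We therefore give the $k$-th candidate about $M/k$ samples.
This allocation controls one quantity at every state: the squared positive Bellman error, normalized by the variance of the target, has mean $\widetilde O(1/M)$ under the proposal.
We convert this single bound into a guarantee against every policy, at a rate that depends on how well the proposal covers that policy.
Matching lower bounds hold even for learners that choose their queries adaptively.

Several ingredients have precedents.
Trading the number of trials against their precision is Levin's work investment strategy (see \cite{goldreich}), and it appears in Hyperband \cite{hyperband} and in the Zipf allocations of \cite{bartlett}.
We use the total variance argument of \cite{azar}, the absorbing-state argument of \cite{agarwal}, and variance-dependent pessimism as in \cite{li2024}.
Our function approximation version is a noisy form of constraint sampling \cite{defarias}.
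The link between coverage and the number of proposal draws is studied for one decision in \cite{block,huang}.
The lower bounds use the averaging argument of \cite{auer}, a waiting action as in \cite{domingues}, and the self-loop construction of \cite{azar}.

Section~\ref{sec:2} fixes the model.
Section~\ref{sec:3} presents the estimator and the two complexity measures.
Section~\ref{sec:4} applies the estimator to MDPs, and Section~\ref{sec:5} shows that the results are optimal.
All proofs are in the appendices.

Our contributions are the following.
\begin{itemize}
\item We give a learner for arbitrary action spaces that returns a policy together with a value estimate that this policy is guaranteed to attain. It needs no knowledge of the coverage of the proposal (Theorem~\ref{thm:tab}).
\item We characterize the minimax numbers of candidates and of simulator calls for every coverage profile that admits density ratio $4$, up to logarithmic factors and a constant factor in the accuracy (Theorems~\ref{thm:tab} and~\ref{thm:lower}).
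\item We prove that sampling the candidates equally is polynomially suboptimal, whichever estimator processes the samples (Theorem~\ref{thm:equal}).
\item We extend the estimation guarantee to arbitrary state spaces, assuming only that the optimal value function lies in a given class and that the competing policy is covered (Theorem~\ref{thm:fa}).
\end{itemize}

\section{Background}\label{sec:2}
We consider an MDP with standard Borel state and action spaces $\cS$ and $\cA$ and discount factor $\gamma\in(0,1)$.
Write $h=1-\gamma$ and $H=1/h$.
A simulator call at $(s,a)$ returns an independent draw of the reward $r\in[0,1]$ and the next state $s'$.
Policies are stationary and may be randomized.
Values are normalized:
\begin{equation}
V^\pi(s)=h\,\E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\ \Big|\ s_0=s\Big]\in[0,1],\qquad V^*=\sup_\pi V^\pi .
\end{equation}
Accuracy $\eps$ here means accuracy $H\eps$ for unnormalized returns, so $H/\eps^2$ corresponds to the familiar cubic dependence on the horizon.
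The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors that are polylogarithmic in the problem parameters.

\subsection{Target Values}
For a measurable $v:\cS\to[0,1]$, the target value of a transition is $y=hr+\gamma v(s')\in[0,1]$.
Let $Q_v(s,a)$ and $\sigma_v^2(s,a)$ be its mean and variance.
For an initial distribution $\rho$, write $v(\rho)=\E_\rho v$, and let $d^\pi_\rho=h\sum_t\gamma^t\Prob_\pi((s_t,a_t)\in\cdot)$ be the occupancy measure.
For bounded $f$, telescoping gives
\begin{equation}\label{eq:flow}
\E_{d^\pi_\rho}[\gamma f(s')-f(s)]=-hf(\rho),\qquad\text{and hence}\qquad
V^\pi(\rho)-v(\rho)=H\,\E_{d^\pi_\rho}[Q_v(s,a)-v(s)].
\end{equation}

\subsection{Action Candidates and Coverage}
Candidates at state $s$ are drawn from a proposal $\nu(\cdot|s)$.
In \cite{jiang} it is a Gaussian centered at an actor.
Without regularity in the action, a good set of actions of tiny measure cannot be found.
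The learner is therefore compared with the policies that the proposal covers.

A \emph{profile} is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$.
A probability measure $d$ is \emph{$\psi$-covered} by a probability measure $m$ if
\begin{equation}
d(E)\le\psi(m(E))\qquad\text{for every measurable set }E.
\end{equation}
Every $d\ll m$ has a profile, namely its Neyman--Pearson curve.
Let $\Pi_\psi$ be the class of policies for which $\pi(\cdot|s)$ is $\psi$-covered by $\nu(\cdot|s)$ at every state.

The main examples are the power profiles
\begin{equation}\label{eq:power}
\psi(y)=\min\{1,(Cy)^{1/q}\},\qquad C\ge1,\ q\ge1.
\end{equation}
For $q=1$, $\Pi_\psi$ consists exactly of the policies with density ratio $d\pi/d\nu\le C$.
For $q=\alpha/(\alpha-1)$ with $\alpha>1$, H\"older's inequality shows that $\Pi_\psi$ contains every policy whose R\'enyi divergence of order $\alpha$ from $\nu$ is at most $\ln C$ at each state.
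In particular, $q=2$ covers the condition $1+\chi^2(\pi\|\nu)\le C$.

\section{Estimating the Maximum Expected Value}\label{sec:3}
\subsection{Revisiting Candidate Based Estimators}
Consider a family of $[0,1]$-valued random variables indexed by $x$, with means $\mu(x)$ and variances $\sigma^2(x)$, and a proposal $\nu$ on the indices.
Suppose that we draw $K$ indices and observe each variable $n$ times.
The single estimator returns the largest sample mean.
The double estimator selects an index on one half of the data and evaluates it on the other.
The estimator of \cite{jiang} first shortlists indices on the evaluation half, and clips the result.
These rules differ only in how they process the same $K\times n$ array of samples.
We change the array.

\subsection{Harmonic Candidate Based Estimator}
Fix integers $1\le K\le M$ and a confidence parameter $\ell\ge2$.
Draw $x_1,\dots,x_K$ independently from $\nu$, and observe the $k$-th variable
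\begin{equation}
n_k=\lceil M/k\rceil
\end{equation}
times.
This takes at most $M(2+\ln K)$ samples.
For a sample $\mathbf y\in[0,1]^n$ with mean $\bar y$ and variance $\hat\sigma^2=\frac1n\sum_j(y_j-\bar y)^2$, define the lower confidence bound
\begin{equation}\label{eq:B}
B(\mathbf y)=\bar y-\min_{0<\lambda\le1/2}\Big(\lambda\hat\sigma^2+\frac b\lambda\Big),\qquad b=\frac{4\ell}{n}.
\end{equation}
Let $B_k$ be this bound for the $k$-th candidate.
The estimate is $\hat\mu=\max\{0,\max_kB_k\}$, and $\hat x$ is a candidate with the largest $B_k$.

\begin{property}\label{prop:B}
(a) $|B(\mathbf y)-B(\mathbf y')|\le\|\mathbf y-\mathbf y'\|_\infty$ on $[0,1]^n$.
If the entries of $\mathbf y$ are i.i.d.\ with mean $\mu$ and variance $\sigma^2$, then
(b) $\Prob(B>\mu-\ell/n)\le3e^{-\ell}$, and
(c) $\Prob(B\ge\mu-5\sigma\sqrt b-2b)\ge1/2$.
\end{property}

For a threshold function $u$ with values in $[0,1]$, define the excess and the normalized excess
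\begin{equation}\label{eq:Z}
D(x)=(\mu(x)-u(x))_+,\qquad Z(x)=\frac{D(x)^2}{\sigma^2(x)+D(x)},
\end{equation}
with $0/0=0$.
About $1/Z(x)$ samples reveal that $\mu(x)$ exceeds $u(x)$.
So the $k$-th candidate exposes the threshold when $Z(x_k)$ is above a multiple of $k/M$.
The probabilities of these events, summed over $k$, add up to a multiple of the mean of $Z$.
This is the reason for the harmonic allocation.

\begin{lemma}\label{lem:detect}
Let $\beta=100\ell/M$ and $L>0$, and fix $u$.
If $\E_\nu\min\{Z,\beta K\}>\beta(1+2L)$, then
\[
\Prob\big(B_k\le u(x_k)\text{ for all }k\le K\big)\le e^{-L}.
\]
\end{lemma}

\begin{theorem}\label{thm:est}
Let $\delta\in(0,1)$, $K=M$ and $\ell=\ln(12M/\delta)$.
With probability at least $1-\delta$, we have $\hat\mu\le\mu(\hat x)$ and, for every distribution $\pi\ll\nu$,
\[
\E_\pi\mu-\hat\mu\le\ell\sqrt{300\,\big(1+\chi^2(\pi\|\nu)\big)/M}.
\]
\end{theorem}

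The proofs are in Appendix~\ref{app:1}.
Adding candidates can only raise $\hat\mu$, and yet it stays below the value of the selected candidate.

\subsection{Discussion on Number of Candidates}
For a profile $\psi$ and $\omega\in(0,1)$, let $R(\omega)=1/\psi^{-1}(\omega)$.
This is the number of proposal draws needed to meet a set of actions on which a covered policy spends a fraction $\omega$ of its time.
If these actions have advantage $x$, missing them can cost about $H\omega x$.
The loss reaches $\eps$ at $\omega=\eps/(Hx)$, and recognizing an advantage $x$ can take $x^{-2}$ samples.
This suggests the two quantities
\begin{equation}\label{eq:KM}
K_\psi(\eps)=R\Big(\frac\eps H\Big),\qquad
M_\psi(\eps)=\max_{\eps\le x\le1}\ \frac1{x^2}\,R\Big(\frac{\eps}{Hx}\Big),\qquad 0<\eps<1 .
\end{equation}
Note that $M_\psi\ge K_\psi$.
We will prove that $K_\psi$ is the minimax number of candidates per state, and that $M_\psi$ is the minimax number of simulator calls per state.
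For the profiles \eqref{eq:power} we have $R(\omega)=C\omega^{-q}$, so
\begin{equation}\label{eq:KMpower}
K_\psi(\eps)=C\Big(\frac H\eps\Big)^{q},\qquad M_\psi(\eps)=\frac{CH^q}{\eps^{\max\{2,q\}}}.
\end{equation}

\section{Harmonic Candidate Based Estimator for Value Iteration and Function Approximation}\label{sec:4}
For $v:\cS\to[0,1]$, let $D_v$ and $Z_v$ be the functions \eqref{eq:Z} of the pair $(s,a)$, formed with mean $Q_v(s,a)$, variance $\sigma_v^2(s,a)$ and threshold $v(s)$.
Put $\Lambda=\ln(eH/\eps)$.
The next lemma turns a bound on $Z_v$ under the proposal into a bound on the underestimation of every covered policy.

\begin{lemma}\label{lem:prop}
Let $d^\pi_\rho$ be $\psi$-covered by $m$, and suppose that $\E_m\min\{Z_v,z_0\}\le\theta$ for some $z_0>0$.
If $\eps\in(0,1)$ satisfies
\[
\Lambda^2\theta\le1/M_\psi(\eps)\qquad\text{and}\qquad\theta/z_0\le1/K_\psi(\eps),
\]
then $\E_\rho(V^\pi-v)_+\le5\eps$.
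\end{lemma}

\subsection{Tabular Version}
Let $\cS$ be finite, of size $S$.
Algorithm~\ref{alg} applies the estimator at every state and solves the resulting Bellman equation.
By Property~\ref{prop:B}(a), its operator $\hat{\mathcal T}$ is a $\gamma$-contraction of $[0,1]^S$.
The fixed point is therefore unique and is the limit of value iteration.

\begin{algorithm}[ht]
\caption{Harmonic Candidate Based Value Iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} proposal $\nu$, integers $K\le M$, and $\delta\in(0,1)$. Set $\ell=\ln(12SM^2/\delta)$.
\FOR{each state $s$ and each $k=1,\dots,K$}
\STATE Draw $a_{s,k}\sim\nu(\cdot|s)$ and simulate $(s,a_{s,k})$ exactly $n_k=\lceil M/k\rceil$ times.
\STATE Let $\mathbf y_{s,k}(v)$ be the vector of targets $hr+\gamma v(s')$ of these transitions.
\ENDFOR
\STATE Let $\hat V$ be the fixed point of $(\hat{\mathcal T}v)(s)=\max\{0,\ \max_kB(\mathbf y_{s,k}(v))\}$.
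\STATE Let $\hat\pi(s)$ be a candidate $a_{s,k}$ that maximizes $B(\mathbf y_{s,k}(\hat V))$.
\STATE \textbf{Output:} $\hat V$ and $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tab}
Algorithm~\ref{alg} makes at most $SM(2+\ln K)$ simulator calls.
With probability at least $1-\delta$, the following statements hold together.
\begin{enumerate}
\item $\hat V(s)\le V^{\hat\pi}(s)$ at every state.
\item For every profile $\psi$ and every $\eps\in(0,1)$ such that
\begin{equation}\label{eq:cond}
K\ge3\ell\,K_\psi(\eps)\qquad\text{and}\qquad M\ge300\,\ell^2\Lambda^2M_\psi(\eps),
\end{equation}
we have $\hat V(s)\ge V^\pi(s)-5\eps$ for all $\pi\in\Pi_\psi$ and all $s$.
\end{enumerate}
Under \eqref{eq:cond}, the bound $\hat V(\rho)\ge V^\pi(\rho)-5\eps$ also holds whenever $d^\pi_\rho$ is $\psi$-covered by $d^\pi_\rho(s)\nu(da|s)$.
That is, coverage is only needed on average along the trajectories of $\pi$.
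\end{theorem}

With $K=M$, the first condition in \eqref{eq:cond} follows from the second.
The algorithm then depends only on its budget and on $\delta$, and the guarantee holds for all profiles at once.

\subsection{Function Approximation Version}
Now let $\cS$ be arbitrary, and let the proposal $\nu$ be a distribution on state-action pairs.
We assume that $V^*$ is measurable and satisfies the Bellman inequality $Q_{V^*}(s,a)\le V^*(s)$.
Let $\cV$ be a finite class of measurable functions $\cS\to[0,1]$, for example a net of a parametric class.

Draw $(s_k,a_k)\sim\nu$ independently for $k\le K$, and simulate the $k$-th pair $n_k$ times.
Let $\mathbf y_k(v)$ be the vector of its targets.
A function $v\in\cV$ \emph{passes} if $B(\mathbf y_k(v))\le v(s_k)$ for every $k$.
Given $\rho$, the output $\hat v$ is a passing function with the smallest $v(\rho)$.

\begin{theorem}\label{thm:fa}
Suppose that some member of $\cV$ is within $1/M$ of $V^*$ in the supremum norm.
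Let $\ell=\ln(12M/\delta)$ and $L=\ln(12|\cV|/\delta)$.
With probability at least $1-\delta$, some function passes, $\hat v(\rho)\le V^*(\rho)+1/M$, and
\[
\E_\rho(V^\pi-\hat v)_+\le5\eps
\]
for all $\psi$, $\eps$ and $\pi$ such that $d^\pi_\rho$ is $\psi$-covered by $\nu$, $K\ge3LK_\psi(\eps)$ and $M\ge300\,\ell L\Lambda^2M_\psi(\eps)$.
If one such $\pi$ has $V^\pi(\rho)\ge V^*(\rho)-\eps$, then $\E_\rho|\hat v-V^*|\le12\eps+1/M$.
\end{theorem}

Thus, if one optimal policy has occupancy at most $C\nu$, then $\widetilde O(CH\ln|\cV|/\eps^2)$ calls suffice to learn $V^*$ in $L^1(\rho)$.
No Bellman completeness is assumed, and no function of the action is modeled.
This theorem returns a value function and not a policy, and its procedure searches over $\cV$.
The proofs for this section are in Appendix~\ref{app:2}.

\section{Optimality}\label{sec:5}
For the lower bounds, let $\cA=[0,1]$ with the uniform proposal at every state, and assume that
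\begin{equation}\label{eq:range}
S\ge3,\qquad H\ge32,\qquad0<\eps\le1/100,\qquad\psi(y)\ge\min\{1,4y\}\ \text{ for all }y.
\end{equation}
The last condition says that $\Pi_\psi$ contains all policies of density ratio at most $4$.
A learner may know $\psi$, $\eps$ and the rewards, and may query any state-action pairs adaptively.
Call it \emph{successful} if, in every such MDP, with probability at least $3/4$ its output satisfies $V^{\hat\pi}(s)\ge V^\pi(s)-\eps$ for all $s$ and all $\pi\in\Pi_\psi$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}.
If a successful learner always makes at most $T$ calls, at no more than $K_{\rm tot}$ distinct state-action pairs, then
\[
T\ge\tfrac13\,S\,M_\psi(32\eps)\qquad\text{and}\qquad K_{\rm tot}\ge\tfrac1{16}\,S\,K_\psi(32\eps).
\]
\end{theorem}

An \emph{equal-allocation learner} fixes $K$ and $n$, draws $K$ candidates from the proposal at each state, and simulates each of them $n$ times.
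It may then process the data in any way.
The estimators of Section~\ref{sec:3}-A, applied to sampled candidates, are of this kind.

\begin{theorem}\label{thm:equal}
Assume \eqref{eq:range}.
There is a universal constant $c>0$ such that every successful equal-allocation learner has
\[
K\ge\tfrac1{16}K_\psi(32\eps)\qquad\text{and}\qquad n\ge\frac{cH}{\eps^2\ln(K+1)}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:3}, where we also verify two variants.
First, both theorems hold when $\Pi_\psi$ is replaced by the smaller R\'enyi ball, provided that $C\ge\max\{4,2^q\}$.
Second, the dependence of Theorem~\ref{thm:fa} on $K_\psi$ and $M_\psi$ is necessary already for $|\cV|=2$.
We do not prove that its factor $\ln|\cV|$ is necessary.

Table~\ref{tab} evaluates the bounds for the power profiles.
For unnormalized returns and density ratio $C$, the optimal total cost is $\widetilde\Theta(SCH^3/\eps^2)$, whereas equal allocation needs $\widetilde\Omega(SCH^5/\eps^3)$.

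\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Competing policies & Candidates (minimax) & Calls (minimax) & Calls with equal allocation (at least)\\
\midrule
$d\pi/d\nu\le C$ & $CH/\eps$ & $CH/\eps^2$ & $CH^2/\eps^3$\\
$1+\chi^2(\pi\|\nu)\le C$ & $CH^2/\eps^2$ & $CH^2/\eps^2$ & $CH^3/\eps^4$\\
R\'enyi divergence of order $\alpha$ at most $\ln C$ & $C(H/\eps)^q$ & $CH^q/\eps^{\max\{2,q\}}$ & $CH^{q+1}/\eps^{q+2}$\\
\bottomrule
\end{tabular}
\vspace{2pt}
\caption{Costs per state for normalized returns, with $q=\alpha/(\alpha-1)$, up to logarithmic factors and constants depending on $\alpha$.}
\label{tab}
\end{table}

\subsection{Discrete Action Tasks}
With $N$ actions and a uniform proposal, every policy has density ratio at most $N$.
Theorem~\ref{thm:tab} then recovers the classical bound $\widetilde O(SNH/\eps^2)$.

Suppose instead that a critic trained on separate data ranks the actions, and take $\nu(a|s)$ inversely proportional to the rank.
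A policy that uses only the top $k$ actions has density ratio at most $k(1+\ln N)$.
So $\widetilde O(SkH/\eps^2)$ calls suffice to match the best such policy, for every $k$ at once.
The length of the shortlist does not have to be chosen.

\subsection{Continuous Action Tasks}
Let $\nu(\cdot|s)=\mathcal N(g(s),\bar\sigma^2I)$ for an actor $g$, as in \cite{jiang}.
Consider the policies $\mathcal N(g'(s),\bar\sigma^2I)$ with $\|g'(s)-g(s)\|_2\le\varrho\bar\sigma$ at all states, where $0<\varrho\le\sqrt{2\ln H}$.
Their density ratios are unbounded in general, but their R\'enyi divergences of order $\alpha$ are at most $\alpha\varrho^2/2$.
Taking $\alpha=1+\sqrt{2\ln H}/\varrho$ in \eqref{eq:KMpower} shows that
\[
\widetilde O\Big(\frac{SH}{\eps^2}\exp\big(\varrho^2/2+\varrho\sqrt{2\ln H}\big)\Big)
\]
calls suffice to come within $\eps$ of all of them.
The dimension of the action does not appear.

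Regularity helps when it is present, without being known to the learner.
Let $\nu$ be uniform on $[0,1]^p$, and let $Q_{V^*}(s,\cdot)$ be $\kappa$-Lipschitz in the supremum norm, with $\kappa H\ge\eps$.
The policy that is uniform on a cube of side $\eps/(\kappa H)$ containing an optimal action is $\eps$-optimal.
Hence $\widetilde O(SH\eps^{-2}(\kappa H/\eps)^p)$ calls yield a $6\eps$-optimal policy.

\section{Conclusion}
We determined the number of action candidates and the amount of data needed to compete with the policies that a proposal covers.
The two answers are $K_\psi$ and $M_\psi$ per state, up to logarithmic factors and a constant factor in the accuracy.
With equal sampling, no choice of $K$ attains the optimal cost for bounded density ratio or R\'enyi divergence.
Sampling the $k$-th candidate in proportion to $1/k$ attains it for all profiles at once, without overestimation.
Our results assume a simulator, and the policy guarantee assumes finitely many states.
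Removing these two assumptions and finding the exact logarithmic factors remain open.

\appendices
\section{Proofs for the Estimator}\label{app:1}
We use two facts about \eqref{eq:Z}.
First, $\sigma^2\le\mu(1-\mu)\le1-\mu$ and $D\le\mu$, so
\begin{equation}\label{eq:Y}
Y:=\sigma^2+D\le1,\qquad D^2=ZY\le Z\le1.
\end{equation}
Second, on $[0,\infty)^2$ the function $(D,t)\mapsto D^2/(t+D)$ is nondecreasing in $D$ and $1$-Lipschitz in each argument.
Indeed, its partial derivatives are $(D^2+2Dt)/(t+D)^2$ and $-D^2/(t+D)^2$.

\begin{proof}[Proof of Property~\ref{prop:B}]
(a) For fixed $\lambda\le1/2$, the partial derivatives of $\bar y-\lambda\hat\sigma^2$ are $(1-2\lambda(y_j-\bar y))/n$.
On $[0,1]^n$ they are nonnegative and sum to one.
So this function is $1$-Lipschitz in the supremum norm, and $B$ is a supremum of such functions minus constants.

(b) The minimum in \eqref{eq:B} is at least
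\[
\max\{2\hat\sigma\sqrt b,\ 2b\}\ge\hat\sigma\sqrt b+b\ge\hat\sigma\sqrt{2\ell/n}+4\ell/n.
\]
The empirical Bernstein inequality \cite[Theorem 1]{audibert} states that, for i.i.d.\ samples in $[0,1]$, we have $|\bar y-\mu|\le\hat\sigma\sqrt{2\ell/n}+3\ell/n$ with probability at least $1-3e^{-\ell}$.
On this event $B\le\mu-\ell/n$.

(c) The choice $\lambda=\min\{1/2,\sqrt b/\hat\sigma\}$ bounds the minimum in \eqref{eq:B} by $2\hat\sigma\sqrt b+2b$.
Since $\E(\bar y-\mu)^2=\sigma^2/n$ and $\E\hat\sigma^2\le\sigma^2$, Markov's inequality shows that, with probability at least $1/2$, both $|\bar y-\mu|\le2\sigma/\sqrt n\le\sigma\sqrt b$ and $\hat\sigma\le2\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
If $D\le5\sigma\sqrt b+2b$, then $D^2\le5D\sigma\sqrt b+2bD\le D^2/2+25\sigma^2b/2+2bD$, which gives $Z\le25b$.
For the $k$-th candidate, $b_k=4\ell/n_k$ satisfies $25b_k\le\beta k$.
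Hence $Z(x_k)>\beta k$ implies $D(x_k)>5\sigma(x_k)\sqrt{b_k}+2b_k$.
Given such an $x_k$, Property~\ref{prop:B}(c) gives $B_k>u(x_k)$ with probability at least $1/2$.
The candidates and their samples are independent across $k$, so
\[
\Prob\big(B_k\le u(x_k)\ \forall k\big)\le\prod_{k=1}^K\Big(1-\tfrac12\nu(Z>\beta k)\Big)
\le\exp\Big(-\tfrac12\,\E_\nu\sum_{k=1}^K\mathbf 1\{Z>\beta k\}\Big).
\]
The last sum is at least $\min\{Z/\beta,K\}-1$, whose mean exceeds $2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
By Property~\ref{prop:B}(b), all $B_k\le\mu(x_k)$ except with probability $3Me^{-\ell}$.
On this event $\hat\mu\le\mu(\hat x)$.

Write $D_u$ and $Z_u$ for \eqref{eq:Z} with a constant threshold $u$.
The map $u\mapsto\E_\nu Z_u$ is continuous and nonincreasing, and it vanishes at $u=1$.
Let $u_0$ be the least $u\in[0,1]$ with $\E_\nu Z_u\le\beta(1+2\ell)$.
Since $\beta K\ge1\ge Z_u$, Lemma~\ref{lem:detect} gives $\Prob(\hat\mu\le u)\le e^{-\ell}$ for every $u\in[0,u_0)$.
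Thus $\hat\mu\ge u_0$ except with probability $e^{-\ell}$, and then $\E_\nu Z_{\hat\mu}\le300\ell^2/M$.
By Cauchy--Schwarz and \eqref{eq:Y},
\[
\E_\pi\mu-\hat\mu\le\E_\pi D_{\hat\mu}\le\sqrt{(1+\chi^2(\pi\|\nu))\,\E_\nu Z_{\hat\mu}}.
\]
The total failure probability is at most $4Me^{-\ell}\le\delta$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:2}
\begin{proof}[Proof of Lemma~\ref{lem:prop}]
We may assume $\eps\le1/5$, since otherwise the claim is trivial.
Write $d=d^\pi_\rho$, drop the subscript $v$ and the argument $\eps$ of $K_\psi$ and $M_\psi$, and put $t=H\,\E_dD$.
Apply \eqref{eq:flow} from each initial state and integrate over $\rho$.
This gives $\E_\rho(V^\pi-v)_+\le t$, so it suffices to prove $t\le5\eps$.

\emph{Step 1: total variance.}
For the target $y$ at $(s,a)$,
\[
\sigma^2\le\E(y-v(s))^2=\E(1-y)^2-(1-v(s))^2+2(1-v(s))(Q_v(s,a)-v(s)).
\]
The last term is at most $2D$.
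By convexity, $(1-y)^2\le h+\gamma(1-v(s'))^2$.
Applying \eqref{eq:flow} to $f=(1-v)^2\ge0$ yields $\E_d\sigma^2\le h+2\E_dD$.
Therefore $Y=\sigma^2+D$ satisfies
\begin{equation}\label{eq:tv}
\E_dY\le h(1+3t).
\end{equation}

\emph{Step 2: tails of $Z$ under $d$.}
For $0<z\le z_0$, Markov's inequality and coverage give $d(Z>z)\le\psi(\theta/z)$.
Let $z_1=\min\{z_0,\Lambda^{-2}\}$.
The hypotheses and $M_\psi\ge K_\psi$ give $\theta/z_1\le1/K_\psi$, so
\begin{equation}\label{eq:high}
d(Z>z_1)\le h\eps.
\end{equation}
Let $U=\Lambda\sqrt Z\,\mathbf 1\{Z\le z_1\}\in[0,1]$.
For $x>0$, the event $\{U>x\}$ is empty unless $x^2/\Lambda^2<z_1\le z_0$.
Hence $d(U>x)\le\psi(1/(x^2M_\psi))$.
For $x\in[\eps,1]$, definition \eqref{eq:KM} bounds this by $h\eps/x$.
For $x<\eps$, concavity gives $\psi(1/(x^2M_\psi))\le(\eps/x)^2\psi(1/(\eps^2M_\psi))\le h\eps^2/x^2$.
Integrating the two tails,
\begin{equation}\label{eq:ints}
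\E_d(U-\eps)_+\le h\eps\ln\frac1\eps,\qquad
\E_d\min\{U,\eps\}^2\le\int_0^\eps2x\min\Big\{1,\frac{h\eps^2}{x^2}\Big\}dx=h\eps^2(1+\ln H).
\end{equation}

\emph{Step 3: conclusion.}
Since $D=\sqrt{ZY}\le1$ and $Y\le1$,
\[
D\le\mathbf 1\{Z>z_1\}+\Lambda^{-1}(U-\eps)_++\Lambda^{-1}\min\{U,\eps\}\sqrt Y.
\]
Take expectations under $d$, and use \eqref{eq:tv}--\eqref{eq:ints} with Cauchy--Schwarz on the last term.
As $\Lambda\ge\ln(1/\eps)$ and $\Lambda^2\ge1+\ln H$, we obtain
\[
t\le2\eps+\eps\sqrt{1+3t}\le3\eps+\tfrac32\eps t.
\]
Since $t$ is finite and $\eps\le1/5$, it follows that $t\le5\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tab}]
The function $\hat V$ depends on the candidates and samples at every state, so we first remove this dependence one state at a time.
For $s\in\cS$ and $u\in[0,1]$, let $v_{s,u}$ be the fixed point of the contraction that equals $u$ at $s$ and agrees with $\hat{\mathcal T}$ elsewhere.
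It has three properties.
\begin{itemize}
\item It is independent of the candidates and samples at $s$.
\item $v_{s,\hat V(s)}=\hat V$, by uniqueness of the fixed point.
\item $\|v_{s,u}-v_{s,u'}\|_\infty\le|u-u'|$, because this norm is at most the larger of $|u-u'|$ and $\gamma$ times itself.
\end{itemize}
Let $u$ range over the grid $\{0,1/M,\dots,1\}$, and condition on the data at the states other than $s$.
Note that $\ell/n_k\ge2/M$.
Apply Property~\ref{prop:B}(b), Lemma~\ref{lem:detect} with $L=\ell$, and a union bound.
Except with probability $S(M+1)(3K+1)e^{-\ell}\le\delta$, the following hold for all $s$ and all grid points $u$, with $v=v_{s,u}$:
\begin{enumerate}
\item[(i)] $B(\mathbf y_{s,k}(v))\le Q_v(s,a_{s,k})-2/M$ for every $k$;
\item[(ii)] if $B(\mathbf y_{s,k}(v))\le u$ for every $k$, then $\E_{\nu(\cdot|s)}\min\{Z_v(s,\cdot),\beta K\}\le\beta(1+2\ell)$.
\end{enumerate}
Work on this event and fix $s$.
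Let $u$ be the least grid point with $u\ge\hat V(s)$, and let $v=v_{s,u}$.
Then $\|v-\hat V\|_\infty\le u-\hat V(s)\le1/M$.

By (i) and Property~\ref{prop:B}(a), $B(\mathbf y_{s,k}(\hat V))\le Q_{\hat V}(s,a_{s,k})$ for every $k$.
Since $Q_{\hat V}\ge0$, this gives $\hat V(s)\le Q_{\hat V}(s,\hat\pi(s))$.
This holds at all states, so \eqref{eq:flow} gives $\hat V\le V^{\hat\pi}$, which is the first statement.

Next, for every $k$,
\[
B(\mathbf y_{s,k}(v))\le B(\mathbf y_{s,k}(\hat V))+u-\hat V(s)\le u,
\]
so (ii) applies.
Replacing $v$ by $\hat V$ changes $D$ by at most $2/M$ and $\sigma$ by at most $1/M$.
As $\sigma\le1/2$, it changes $\sigma^2$ by at most $1/M$, and hence $Z$ by at most $3/M$.
Therefore, at every state,
\begin{equation}\label{eq:key}
\E_{\nu(\cdot|s)}\min\{Z_{\hat V}(s,\cdot),\beta K\}\le\beta(1+2\ell)+3/M\le\theta:=300\ell^2/M.
\end{equation}
This bound involves no competing policy.

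Given $\pi$ and $\rho$, average \eqref{eq:key} over the state marginal of $d^\pi_\rho$.
Then apply Lemma~\ref{lem:prop} with $m=d^\pi_\rho(s)\nu(da|s)$ and $z_0=\beta K$.
Since $\theta/z_0=3\ell/K$, its two conditions are exactly \eqref{eq:cond}.
This proves the last assertion of the theorem.
If $\pi\in\Pi_\psi$, Jensen's inequality shows that $d^\pi_\rho$ is $\psi$-covered by $m$ for every $\rho$.
Point masses $\rho$ give the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fa}]
Fix $v^\circ\in\cV$ within $1/M$ of $V^*$.
The Bellman inequality gives $Q_{v^\circ}(s,a)\le v^\circ(s)+2/M$.
By Property~\ref{prop:B}(b), $v^\circ$ passes except with probability $3Ke^{-\ell}\le\delta/4$.
In that case $\hat v(\rho)\le v^\circ(\rho)\le V^*(\rho)+1/M$.

Apply Lemma~\ref{lem:detect} to each $v\in\cV$, with index $x=(s,a)$ and threshold $v(s)$.
Except with probability $|\cV|e^{-L}=\delta/12$, every passing $v$ satisfies
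\[
\E_\nu\min\{Z_v,\beta K\}\le\beta(1+2L)\le300\ell L/M.
\]
Lemma~\ref{lem:prop} with $m=\nu$ and $z_0=\beta K$ now gives $\E_\rho(V^\pi-\hat v)_+\le5\eps$.
If $\pi$ is $\eps$-optimal from $\rho$, then $\E_\rho(V^*-\hat v)_+\le6\eps$.
The last claim follows from $|\hat v-V^*|=(\hat v-V^*)+2(V^*-\hat v)_+$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:3}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $x\in[32\eps,1]$, and put
\[
\omega=\frac{32\eps}{Hx},\qquad R=R(\omega),\qquad N=\lfloor R/2\rfloor,\qquad\kappa=\frac{H\omega}2\le\frac12,\qquad\Delta=\frac x4 .
\]
Then $\kappa\Delta=4\eps$.
Since $1>\omega=\psi(1/R)\ge\min\{1,4/R\}$, we have $\omega R\ge4$.
Consequently $R\ge128$, $N\ge3R/8$ and $\kappa N\ge3H/4\ge24$.

\emph{The MDPs.}
There are two absorbing states with rewards $1$ and $0$, and $S-2$ decision states with reward $1/2$.
At a decision state, the actions in $[0,1/2]$ wait, which means that they leave the state unchanged.
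The interval $(1/2,1]$ is divided into $N$ equal cells, whose actions move to one of the absorbing states.
In the null MDP, the two absorbing states are equally likely, so every policy has value $1/2$ at every decision state.

There are $J=(S-2)N\ge SR/8$ pairs $i=(s,j)$ of a decision state and a cell.
In MDP $i$, the actions of cell $j$ at state $s$ reach the rewarding state with probability $1/2+\Delta$, and nothing else changes.
Suppose that a policy at $s$ gives probability $p$ to this cell, and probability $p'$ to all cells together.
Its Bellman equation in MDP $i$ gives
\begin{equation}\label{eq:gain}
V(s)-\frac12=\frac{\gamma\Delta p}{h+\gamma p'} .
\end{equation}

\emph{The competitor.}
At $s$, let $\pi_i$ draw uniformly from cell $j$ with probability $\omega/2=\kappa h$, and uniformly from the waiting actions otherwise.
At other states let it equal $\nu$.
For a set $E$ of measure $y$, we have $\pi_i(E|s)\le\frac\omega2\min\{1,Ry\}+2y$.
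Concavity and monotonicity give $\omega\min\{1,Ry\}\le\psi(y)$.
If $y\le1/4$, then $2y\le\psi(y)/2$, and if $y>1/4$, then $\psi(y)=1$.
Thus $\pi_i\in\Pi_\psi$.
By \eqref{eq:gain},
\[
V^{\pi_i}(s)-\frac12=\frac{\gamma\kappa\Delta}{1+\gamma\kappa}\ge\frac{\kappa\Delta}2=2\eps.
\]

\emph{Reduction to testing.}
Let $\Prob_0$ and $\Prob_i$ be the laws of the interaction and the output in the null MDP and in MDP $i$.
Let $A_i$ be the event that the output has $p>0$ and $p/p'\ge\kappa/4$ for the pair $i$.
Success in MDP $i$ makes \eqref{eq:gain} at least $\eps$.
That expression is at most $\Delta p/p'$, and $\eps/\Delta=\kappa/4$, so $\Prob_i(A_i)\ge3/4$.
At each state, at most $4/\kappa$ of the events $A_i$ can occur.
Hence $J^{-1}\sum_i\Prob_0(A_i)\le4/(\kappa N)\le1/4$, and
\begin{equation}\label{eq:TV}
\frac1J\sum_i\mathrm{TV}(\Prob_0,\Prob_i)\ge\frac12 .
\end{equation}

Let $T_i$ count the calls in the cell and state $i$.
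As $\Delta\le1/4$, the chain rule gives
\[
\mathrm{KL}(\Prob_0\|\Prob_i)=-\tfrac12\ln(1-4\Delta^2)\,\E_0T_i\le3\Delta^2\,\E_0T_i .
\]
By Pinsker's and Jensen's inequalities, the left side of \eqref{eq:TV} is at most $\sqrt{3\Delta^2T/(2J)}$.
So $T\ge J/(6\Delta^2)\ge SR/(3x^2)$.
Maximizing over $x$ proves the first bound.

The two interactions can be coupled to agree until the first call in $i$.
Therefore $\mathrm{TV}(\Prob_0,\Prob_i)\le\Prob_0(T_i\ge1)$.
These probabilities sum to at most $K_{\rm tot}$, so \eqref{eq:TV} gives $K_{\rm tot}\ge J/2\ge SR/16$.
Taking $x=1$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
The bound on $K$ follows from Theorem~\ref{thm:lower} with $K_{\rm tot}=SK$.
In particular $K\ge2$.

For the bound on $n$, let $\eta=50\eps\le1/2$.
One state $s$ has reward $1$, and all others are absorbing with reward $0$.
Divide $[0,1]$ into $G$ equal cells, and declare each cell good independently with probability $1/2$.
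At $s$, a good action exits to a fixed absorbing state with probability $h(1-\eta)$, and any other action exits with probability $h$.
Otherwise the state remains $s$.
A policy that gives probability $p$ to the good actions has value $F(p)=1/(1+\gamma-\gamma\eta p)$ at $s$, and
\[
F(1)-F(p)\ge\frac{\gamma\eta(1-p)}{(1+\gamma)^2}\ge10\eps(1-p).
\]
We let $G\to\infty$ with the learner fixed.
With probability $1-o(1)$, at least a quarter of the cells are good.
The uniform policy on them then belongs to $\Pi_\psi$, and success requires $p\ge9/10$.
So the output satisfies
\begin{equation}\label{eq:plow}
\E p\ge\tfrac34\cdot\tfrac9{10}-o(1)=0.675-o(1).
\end{equation}

With probability $1-o(1)$, the $K$ candidates at $s$ lie in distinct cells.
On this event, a cell without a candidate is good with posterior probability $1/2$.
The cell of candidate $k$ is good with posterior probability $(1+e^{-W_k})^{-1}\le1/2+(W_k)_+/4$, where $W_k$ is its log-likelihood ratio.
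If $X_k$ is the number of exits in its $n$ samples, then
\[
W_k=(n-X_k)\ln\Big(1+\frac{h\eta}{1-h}\Big)+X_k\ln(1-\eta)\le\frac{\eta(nh-X_k)}{1-h}\le2\eta(nh-X_k)_+ .
\]
Let $e_k\in\{h,h(1-\eta)\}$ be the exit probability of candidate $k$.
Given $e_k$, for all $\lambda\ge0$,
\[
\E e^{\lambda(ne_k-X_k)}\le\exp\big(ne_k(e^{-\lambda}-1+\lambda)\big)\le e^{nh\lambda^2/2}.
\]
The usual maximal inequality gives $\E\max_k(ne_k-X_k)_+\le\sqrt{2nh\ln(K+1)}$.
Also $nh-ne_k\le nh\eta$.
Given the data, the mean of $p$ is at most the largest posterior probability of a cell.
With $\xi=nh\eta^2$, we conclude that
\[
\E p\le\frac12+\frac12\Big(\xi+\sqrt{2\xi\ln(K+1)}\Big)+o(1).
\]
If $\xi\ln(K+1)\le1/100$, the right side is at most $0.58+o(1)$, which contradicts \eqref{eq:plow}.
Hence $n>H/(100\eta^2\ln(K+1))$.
\end{proof}

\emph{Variant for R\'enyi balls.}
For the profile \eqref{eq:power} with $q=\alpha/(\alpha-1)$, we have $2N\le C\omega^{-q}$ in the proof of Theorem~\ref{thm:lower}.
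So at state $s$ the competitor satisfies
\[
\E_{\pi_i}\Big(\frac{d\pi_i}{d\nu}\Big)^{\alpha-1}\le2^{\alpha-1}+\frac\omega2(N\omega)^{\alpha-1}\le2^{\alpha-1}+2^{-\alpha}C^{\alpha-1}.
\]
This is at most $C^{\alpha-1}$ when $C\ge2^q$.
The competitor in the proof of Theorem~\ref{thm:equal} has density ratio at most $4\le C$.
Both proofs therefore apply to the R\'enyi ball.

\emph{Variant for value estimation.}
In the proof of Theorem~\ref{thm:lower}, take $S=3$ and let $\rho$ be the point mass at the decision state.
Let the joint proposal be uniform over the three states and the actions.
The occupancy measure of $\pi_i$ is covered by the profile $y\mapsto\psi(3y)$, whose two complexities \eqref{eq:KM} are three times those of $\psi$.
Only two optimal value functions occur among the MDPs, and we let $\cV$ consist of them.

Suppose that, with probability at least $3/4$, an estimate is at most $V^*(\rho)+\eps/2$ and at least $V^\pi(\rho)-\eps$ for every covered $\pi$.
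The event that it is at least $1/2+\eps$ then has probability at most $1/4$ under $\Prob_0$, and at least $3/4$ under each $\Prob_i$.
This gives \eqref{eq:TV}, and with it the same two lower bounds.

\end{document}
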